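\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Nor{\mathcal{N}}
\newcommand\Ell{\mathcal{E}}
\newcommand\T{{\scriptscriptstyle\top}}
\newcommand\eps{\varepsilon}
\newcommand\tr{\operatorname{tr}}
\newcommand\sign{\operatorname{sign}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\diag{\operatorname{diag}}
\newcommand\alg{\textsc{Unselect}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Learning Gaussians under unknown conic selection:\\
moment identities and hidden thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a polynomial-time estimator for the mean and covariance of a
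$d$-dimensional Gaussian from samples that have passed an unknown selection rule.
The rule may be any scale-invariant function of hidden scores. Each score is an
affine function of the sample plus Gaussian noise, and the linear parts must be
linearly independent. The model covers truncation to an arbitrary measurable cone
with unknown apex, truncation by an arbitrary Boolean function of up to $d$
halfspaces, and the full-rank unified skew-normal distributions. The cost is
polynomial in the dimension, a condition number, and the inverse selection
probability, and it does not otherwise depend on the rule. When the rule is a
monotone function of the signs of the scores, the same moments reveal every
influential threshold. This yields a polynomial-time algorithm for learning
non-degenerate two-layer threshold networks from binary labels.
\end{abstract}

\section{Introduction}\label{sec:intro}

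Estimating a population from a selected sample is a basic problem in statistics,
econometrics and machine learning \citep{Roy51,Heckman79,DGTZ18}. It is hardest
when the selection rule is unknown and the rejected units leave no record. This
work treats that case for Gaussian populations.

The model is the following. Let $x\sim\Nor(\mu,\Sigma)$ in $\R^d$, with
$\Sigma\succ0$. The vector of hidden \emph{scores} is
\[
z:=Wx+b+\eta\in\R^k ,
\]
where $W$ has rows $w_1^\T,\dots,w_k^\T$, and $\eta\sim\Nor(0,\Gamma)$ is
independent of $x$. The matrix $\Gamma\succeq0$ is arbitrary and may be zero. The
\emph{selection rule} is a measurable function $f\colon\R^k\to[0,1]$ with
\[
f(\lambda z)=f(z)\qquad\text{for all }\lambda>0 .
\]
The point $x$ is retained with probability $f(z)$, and we assume
$\alpha:=\E f(z)>0$. The learner receives independent retained points. None of
$\mu,\Sigma,k,W,b,\Gamma,f$ is known, and the task is to estimate $\mu$ and $\Sigma$.

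We solve this task under one assumption.

\begin{condition}[Non-degeneracy]\label{cond:rank}
The vectors $w_1,\dots,w_k$ are linearly independent.
\end{condition}

Rescaling the individual scores preserves the class of rules, so we always
normalize $\E z_j^2=1$. The condition is then quantified by
\[
\kappa:=1/\sigma_k(W\Sigma^{1/2})\ \ge 1 ,
\]
where $\sigma_k$ is the $k$-th largest singular value. This number is unchanged by
invertible affine maps of $x$. The model includes three notable cases.
\begin{itemize}
\item \emph{Truncation to a cone.} The point $x$ is retained when it lies in a
measurable cone with unknown apex $x_0$. Taking $z$ to be a rescaling of
$\Sigma^{-1/2}(x-x_0)$ gives $\kappa^2\le1+\|\Sigma^{-1/2}(\mu-x_0)\|^2$. The cone
need not be convex. This class has infinite VC dimension and unbounded Gaussian
surface area.
\item \emph{Functions of halfspaces.} Here $\Gamma=0$ and $f(z)=F(\sign z)$ for an
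arbitrary Boolean function $F$ of $k\le d$ bits.
\item \emph{Noisy screening.} A unit is retained when it passes $k$ tests with
correlated errors, so $f$ is the indicator of the positive orthant. The retained
points then have a unified skew-normal distribution \citep{AA06}.
\end{itemize}

The estimator first computes the linear relations of a certain form that hold
among the observed moments of order at most $13$. It then extracts $\Sigma$ from
these relations by a semidefinite program, and $\mu$ by a linear system. It never
estimates the rule. It attains total variation error $\eps$ from
$\operatorname{poly}(d,\kappa,1/\alpha)/\eps^2$ samples, in polynomial time.
Section~\ref{sec:discussion} shows that the same relations recover the hyperplanes
behind a monotone rule, and that some polynomial dependence on $\kappa$ is necessary.

\paragraph{Related work.}
\citet{DGTZ18} estimate a truncated Gaussian in polynomial time given a membership
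oracle for the truncation set. They also show that estimation is impossible if the
set is unknown and unrestricted. For unknown sets of bounded Gaussian surface area,
the algorithms of \citet{KTZ19} and \citet{LMZ24} take time
$d^{\operatorname{poly}(1/\eps)}$, and \citet{DKPZ24} show that statistical query
algorithms cannot avoid such a dependence. \citet[Question~2]{LMZ24} therefore ask
whether time $\operatorname{poly}(d/\eps)$ is possible for restricted families of
sets. They achieve it for a single halfspace and for axis-aligned boxes.
\citet{LSSW26} obtain the optimal sample complexity for a halfspace.

The closest work is a recent preprint \citep{LowDeg26}. It combines low-order
moments with Gaussian integration by parts, and handles sets whose boundary lies in
the zero set of a polynomial of bounded degree. For a polyhedron with $k$ facets
that degree is at least $k$. For a general cone no such polynomial exists, and with
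noisy scores the observed density need have no boundary at all. The present result
gives a fully polynomial bound in these three settings under
Condition~\ref{cond:rank}, with an exponent that does not depend on $k$.

The unified skew-normal family is a standard model of selection \citep{AA06,ABG06}.
Its parameters can at best be identified up to the order of the scores
\citep{WAAG23}, and we know of no earlier estimator with guarantees polynomial in
$k$. Regression with self-selection \citep{CDIZ23} was recently solved in polynomial
time by \citet{Zhou26}. In that problem every unit is observed, together with a
real-valued response.

For learning functions of $k$ halfspaces from labeled Gaussian examples, the general
methods known to us are of two kinds. Some search within the span of the normals,
in time at least exponential in $k$ \citep{BK97,Vempala10,DKS18,TV26}. Others use
polynomial regression, with a degree that grows with $k$ and $1/\eps$ \citep{KOS08}.
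Tensor methods are polynomial in $k$ when one observes a weighted sum of the hidden
units \citep{JSA15}, but thresholding the output destroys the additive structure
that they use.

Several ingredients of the proofs have precedents. Estimating equations from
integration by parts are used for known truncation sets by \citet{FGS25}.
Differential relations among moments are used to reconstruct algebraic boundaries by
\citet{LP15} and \citet{BJL19}, and to compute orthant probabilities by
\citet{KT15}. The description of an extremal solution of a Riccati equation by a
matrix inequality goes back to \citet{Willems71}. Sorting operators by their
commutator with an Euler operator is standard in algebra. For spherical mixtures
under a rank condition, \citet{HK13} identify the Gaussian part by an extremal
property, correct the moments for it, and obtain directions from a randomly probed
eigenproblem. Our estimators have steps of the same three kinds, although the
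moments here have no low-rank tensor form.

\section{Estimation from moment identities}\label{sec:main}

For a polynomial $\phi$ on $\R^d$, write
\[
\Lambda\phi:=\alpha^{-1}\E[f(z)\phi(x)]
\]
for its expectation under the law of a retained point. The symbol $\E$ always
refers to the population before selection.

A \emph{quadratic operator} is a linear map on polynomials of the form
\begin{equation}\label{eq:L}
L\phi=\tr(C\nabla^2\phi)+(Bx+v)^\T\nabla\phi+(x^\T Qx+q^\T x+q_0)\,\phi ,
\end{equation}
with $C$ and $Q$ symmetric. Its \emph{symbol} is the polynomial on $\R^d\times\R^d$
obtained by writing $t$ for $\nabla$:
\[
\sigma_L(x,t):=t^\T Ct+(Bx+v)^\T t+x^\T Qx+q^\T x+q_0 .
\]
We write $\equiv$ for equality up to an additive constant. Call an operator
\emph{elementary} if it is a linear combination of the identity, the
multiplications by $x_i$, and the derivatives $\partial_i$. The commutator
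$[X,Y]=XY-YX$ of two elementary operators is a scalar, so
$\sigma_{XY}\equiv\sigma_X\sigma_Y$.

We call $L$ a \emph{moment identity} if $\Lambda L\phi=0$ for every $\phi$ of
degree at most $11$. The moment identities form a linear space. It is the kernel of
a matrix whose entries are linear in the observed moments of order at most $13$.
The first theorem locates the unknown Gaussian in terms of this space.

\begin{theorem}[Structure of the moment identities]\label{thm:structure}
Under Condition~\ref{cond:rank}, the following hold.
\begin{enumerate}
\item There are a vector $\nu$, a matrix $K\succeq\Sigma^{-1}$, and a moment
identity $H$ such that
\[
\sigma_H(x,t)\equiv p^\T(\nu+t+Kp),\qquad\text{where } p:=x-\mu-\Sigma t .
\]
\item For every moment identity $L$, the function
$t\mapsto\sigma_L(\mu+\Sigma t,t)$ is constant.
\end{enumerate}
\end{theorem}

\begin{remark}
The space may contain many identities besides $H$, depending on the symmetries of
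the rule, and the estimator does not try to single out $H$. The second claim says
that every identity is consistent with the true Gaussian. The first says that one
of them is informative.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We first reduce to $k=d$. Append scores $z_j:=w_j^\T(x-\mu)$ for $k<j\le d$, where
the vectors $\Sigma^{1/2}w_j$ are orthonormal and orthogonal to the rows of
$W\Sigma^{1/2}$. The rule ignores these \emph{dummy} scores. The retained law, the
normalization and $\kappa$ are unchanged. Now $W$ is invertible, and so are
\[
G:=\Cov(z)=W\Sigma W^\T+\Gamma,\qquad \Delta:=\Cov(z,x)=W\Sigma .
\]
Let $\bar z:=\E z$, and let $\rho$ be the density of $z$.

\smallskip\noindent\emph{Operators that act on the scores.}
Define vectors of elementary operators by
\[
P:=x-\mu-\Sigma\nabla,\qquad D:=\Delta^{-\T}P,\qquad Z:=\bar z+\Delta\nabla+GD .
\]
Symmetry of $\Sigma$ gives $[P_i,P_j]=0$, and $[\partial_i,P_j]=\mathbf 1\{i=j\}$.
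Using also the symmetry of $G$,
\begin{equation}\label{eq:comm}
[D_i,D_j]=[Z_i,Z_j]=0,\qquad [Z_i,D_j]=\mathbf 1\{i=j\}.
\end{equation}
Let $(T\phi)(z):=\E[\phi(x)\mid z]$. This is a polynomial in $z$, and
$\Lambda\phi=\alpha^{-1}\int f\rho\,T\phi$. Given $z$, the vector $x$ is Gaussian
with mean $\mu+\Delta^\T G^{-1}(z-\bar z)$ and (possibly singular) covariance
$\Sigma-\Delta^\T G^{-1}\Delta$. The chain rule and Gaussian integration by parts give
\begin{align*}
\nabla_zT\phi&=G^{-1}\Delta\,T\nabla\phi,\\
T\bigl((x-\mu)\phi\bigr)&=\Delta^\T G^{-1}(z-\bar z)\,T\phi
+(\Sigma-\Delta^\T G^{-1}\Delta)\,T\nabla\phi .
\end{align*}
Hence $TD\phi=G^{-1}(z-\bar z)T\phi-\nabla_zT\phi$. Substituting this in the
definition of $Z$, we obtain
\begin{equation}\label{eq:T}
TD_j\phi=-\rho^{-1}\,\partial_{z_j}(\rho\,T\phi),\qquad TZ_j\phi=z_j\,T\phi .
\end{equation}

\smallskip\noindent\emph{The first claim.}
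Let $H:=\sum_jD_jZ_j$. Fix any polynomial $\phi$ and put $g:=\rho\,T\phi$. By scale
invariance, $\int f(z)\lambda^dg(\lambda z)\,dz$ does not depend on $\lambda>0$.
Since $f$ is bounded and $g$ is a Schwartz function, we may differentiate at
$\lambda=1$, which gives $\int f\operatorname{div}(zg)=0$. By \eqref{eq:T}, this means
\begin{equation}\label{eq:euler}
\Lambda H\phi=0\qquad\text{for polynomials $\phi$ of every degree.}
\end{equation}
Moreover $H=P^\T(\nu+\nabla+KP)$, where $\nu:=\Delta^{-1}\bar z$ and
\[
K:=\Delta^{-1}G\Delta^{-\T}\succeq\Delta^{-1}W\Sigma W^\T\Delta^{-\T}=\Sigma^{-1}.
\]

\smallskip\noindent\emph{The second claim.}
We have $\nabla=\Delta^{-1}(Z-\bar z-GD)$ and $x=\mu+\Sigma\nabla+\Delta^\T D$.
Substituting these and using \eqref{eq:comm}, any quadratic operator can be written as
\begin{equation}\label{eq:normal}
L=\underbrace{Z^\T AZ}_{L_2}+\underbrace{a^\T Z}_{L_1}
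+\underbrace{D^\T MZ+a_0}_{L_0}+\underbrace{c^\T D}_{L_{-1}}
+\underbrace{D^\T\Theta D}_{L_{-2}},
\end{equation}
with $A$ and $\Theta$ symmetric. At $x=\mu+\Sigma t$ the symbol of $D$ is zero, and
the symbol of $Z$ is
\[
y(t):=\bar z+\Delta t .
\]
Therefore
\begin{equation}\label{eq:restrict}
\sigma_L(\mu+\Sigma t,t)\equiv y(t)^\T Ay(t)+a^\T y(t),
\end{equation}
and it suffices to show that a moment identity has $A=0$ and $a=0$.

By \eqref{eq:comm}, $Z_jH=(H+1)Z_j$ and $D_jH=(H-1)D_j$. So $L_rH=(H+r)L_r$ for
each $r$. For any univariate polynomial $\pi$, \eqref{eq:euler} now gives
\[
\Lambda L_r\,\pi(H)=\Lambda\,\pi(H+r)L_r=\pi(r)\,\Lambda L_r .
\]
Let $\pi_r$ be the polynomial of degree $4$ that equals $1$ at $r$ and $0$ at the
other points of $\{-2,\dots,2\}$. Then $\Lambda L\,\pi_r(H)=\Lambda L_r$.

Put $u_2(z):=z^\T Az$ and $u_1(z):=a^\T z$. For $r\in\{1,2\}$, define the test
polynomial $\psi_r:=\pi_r(H)L_r1$. Each elementary operator raises the degree by at
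most one, so $\psi_r$ has degree at most $10$. By \eqref{eq:T}, every quadratic
operator $L$ satisfies
\begin{equation}\label{eq:key}
\Lambda L\psi_r=\Lambda L_rL_r1=\alpha^{-1}\E\bigl[f(z)\,u_r(z)^2\bigr].
\end{equation}
If $L$ is a moment identity, the left side is zero. Then $u_r$ vanishes on a set of
positive Lebesgue measure, so it is the zero polynomial.
\end{proof}

To obtain an estimator, we restrict the symbols to a trial mean $m$ and a symmetric
trial covariance $S$. In the notation of \eqref{eq:L}, as a function of $t$,
\[
\sigma_L(m+St,t)\equiv t^\T R_L(S)\,t+r_L(m,S)^\T t,
\]
where
\[
R_L(S):=C+\tfrac12(BS+SB^\T)+SQS,\qquad r_L(m,S):=(B+2SQ)m+v+Sq .
\]
The trace of $R_L(S)$ becomes affine when $S^2$ is replaced by a new symmetric
variable $U$:
\[
\Phi_L(S,U):=\tr C+\tr(BS)+\tr(QU)=\tr R_L(S)+\tr\bigl(Q(U-S^2)\bigr).
\]

\begin{theorem}[Estimator from exact moments]\label{thm:exact}
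Under Condition~\ref{cond:rank}, the semidefinite program
\[
\text{maximize }\tr S\quad\text{subject to}\quad
\begin{pmatrix}I&S\\S&U\end{pmatrix}\succeq0,\quad
\Phi_L(S,U)=0\text{ for all moment identities }L
\]
has the unique solution $(\Sigma,\Sigma^2)$. The mean $\mu$ is the unique $m$ such
that $r_L(m,\Sigma)=0$ for all moment identities $L$.
\end{theorem}

\begin{proof}
The matrix constraint says that $U\succeq S^2$. By the second claim of
Theorem~\ref{thm:structure}, $R_L(\Sigma)=0$ and $r_L(\mu,\Sigma)=0$ for all moment
identities. In particular $(\Sigma,\Sigma^2)$ is feasible.

Write $X:=S-\Sigma$. By the first claim, the coefficient $Q$ of $H$ equals $K$, and
\begin{equation}\label{eq:RH}
R_H(S)=X+XKX,\qquad r_H(m,S)=(I+2XK)(m-\mu)+X\nu .
\end{equation}
Hence
\begin{equation}\label{eq:PhiH}
\Phi_H(S,U)=\tr X+\tr(XKX)+\tr\bigl(K(U-S^2)\bigr).
\end{equation}
If $(S,U)$ is feasible and $\tr S\ge\tr\Sigma$, these three terms are non-negative
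and sum to zero. As $K\succ0$, we get $X=0$ and $U=S^2$. Finally,
$r_H(m,\Sigma)=m-\mu$.
\end{proof}

With empirical moments, the space of identities cannot be estimated reliably,
because the defining matrix may have arbitrarily small non-zero singular values.
The algorithm \alg\ in Appendix~\ref{app:finite} works with an ellipsoid of
approximate identities. Since \eqref{eq:key} holds for all quadratic operators, its
analysis needs no spectral gap. Running times count operations on real numbers,
including symmetric eigendecompositions.

\begin{theorem}[Finite sample bound]\label{thm:finite}
There is an absolute constant $C_0$ with the following property. Assume
Condition~\ref{cond:rank}, let $\eps,\delta\in(0,1)$, and let
\[
N\ge2+d+\kappa+1/\alpha+\log(1/\delta),\qquad n\ge N^{C_0}/\eps^2 .
\]
Given $N$ and $2n$ retained points, \alg\ runs in time polynomial in $n$. With
probability at least $1-\delta$, its output satisfies
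\[
d_{\mathrm{TV}}\bigl(\Nor(\hat\mu,\hat\Sigma),\,\Nor(\mu,\Sigma)\bigr)\le\eps .
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. The dependence of the sample size on
$\eps$ is optimal even without selection. The exponent $C_0$ is large, and we have
not tried to reduce it.

\section{Discussion}\label{sec:discussion}

\paragraph{Recovering the thresholds.}
Suppose that $f(z)=F(\sign z)$ for some $F\colon\{\pm1\}^k\to[0,1]$. Such a rule is
invariant under scaling each score separately, and this gives one moment identity
per score. Let $\partial_jF$ be the value of $F$ with bit $j$ set to $+1$, minus its
value with bit $j$ set to $-1$. The function $F$ is \emph{unate} if no
$\partial_jF$ takes both signs. Monotone functions, linear threshold functions and
read-once AND/OR formulas are unate.

Define the \emph{influence} of score $j$ by
\[
I_j:=\rho_j(0)\;\E\bigl[\,|\partial_jF(\sign z)|\bigm|z_j=0\bigr],
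\]
where $\rho_j$ is the density of $z_j$. It measures the part of the boundary
$z_j=0$ on which that score decides the outcome. When $f$ is the indicator of the
positive orthant, also define, for $i\ne j$,
\[
I_{ij}:=\rho_{ij}(0,0)\;\Pr\bigl[z_l>0\text{ for all }l\in[k]\setminus\{i,j\}
\bigm|z_i=z_j=0\bigr],
\]
where $\rho_{ij}$ is the density of $(z_i,z_j)$. Write $h_j(x):=w_j^\T x+b_j$.

\begin{theorem}[Recovery of the scores]\label{thm:scores}
Assume Condition~\ref{cond:rank}, and let $f(z)=F(\sign z)$ with $F$ unknown and
unate. Let $\gamma,\eps,\delta\in(0,1)$ and
$N\ge2+d+\kappa+1/\alpha+1/\gamma+1/\eps+1/\delta$. Given $N$, each of the following
can be done with $N^{O(1)}$ retained points and time, with probability at least
$1-\delta$.
\begin{enumerate}
\item Compute a list of affine functions that can be labeled $(\hat h_j)_{j\in J}$,
where $\{j:I_j\ge\gamma\}\subseteq J\subseteq[k]$, such that for some non-zero
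scalars $\lambda_j$,
\[
\E\bigl(\hat h_j(x)/\lambda_j-h_j(x)\bigr)^2\le\eps^2,\qquad j\in J .
\]
\item If $f$ is the indicator of the positive orthant and all $I_j$ and $I_{ij}$ are
at least $\gamma$, compute such a list with $J=[k]$ and all $\lambda_j=1$, together
with a matrix $\hat\Gamma$ satisfying $\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|\le\eps$
under the same labeling.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:scores}. In the first claim, scores of small
influence may be present, and the list has no spurious entries. The second claim,
combined with Theorem~\ref{thm:finite}, estimates every parameter of a unified
skew-normal distribution, up to the order of the scores.

\paragraph{Threshold networks.}
The positive examples of a classifier form a selected sample, so
Theorem~\ref{thm:scores} also applies to supervised learning. A \emph{two-layer
threshold network} is a classifier $x\mapsto F(\sign(Wx+b))$ in which
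$F\colon\{\pm1\}^k\to\{0,1\}$ is a linear threshold function with arbitrary real
weights. When $F$ is the majority function, the network is a committee machine.

\begin{theorem}\label{thm:network}
Let $x$ be drawn from an unknown $\Nor(\mu,\Sigma)$ and labeled by a two-layer
threshold network that satisfies Condition~\ref{cond:rank} and has $I_j\ge\gamma$
for all $j\in[k]$. Given $\gamma$ and a bound on $\kappa$, one can find, with
probability at least $1-\delta$, a two-layer threshold network with at most $k$
hidden units and classification error at most $\eps$. The number of examples and the
time are $\operatorname{poly}(d,\kappa,1/\gamma,1/\eps,1/\delta)$.

For a committee machine with $k$ odd and all hyperplanes through $\mu$, the
hypothesis on the influences always holds with $\gamma=1/(1100k^3\kappa)$.
\end{theorem}

The proof is in Appendix~\ref{app:network}. The hidden weights need not be close to
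orthogonal, and $k$ may be as large as $d$.

\paragraph{Non-degeneracy.}
Condition~\ref{cond:rank} cannot be dropped. Let $d\ge3$, $x\sim\Nor(0,I)$ and
$\theta\in[0,1/2]$. With independent standard normal $\xi_2,\xi_3$, put
\[
z_1:=x_1,\qquad z_j:=\theta x_j+\sqrt{1-\theta^2}\,\xi_j\quad(j=2,3),\qquad
f(z):=\mathbf 1\{z_2^2+z_3^2\ge z_1^2\}.
\]
Then $\alpha=1/\sqrt2$ for every $\theta$. At $\theta=0$, a point $x$ is retained
with probability $e^{-x_1^2/2}$. The retained law is then exactly
$\Nor(0,\diag(1/2,1,\dots,1))$, which is also what one observes from that Gaussian
without selection. So $\Sigma$ is not identifiable.

For $\theta>0$ the condition holds, with $\kappa=1/\theta$. The law of
$(x,z_2,z_3)$ has relative entropy $-\log(1-\theta^2)\le2\theta^2$ with respect to
its law at $\theta=0$. By Pinsker's inequality, the retained laws are within
$\sqrt2\,\theta$ in total variation. Any estimator with small constant error
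therefore needs $\Omega(\kappa)$ samples.

Some cases remain outside these results. A general polyhedron with more than $d$
facets is not a cone. Theorem~\ref{thm:scores} uses unateness to prevent cancellation
along a boundary, although Theorem~\ref{thm:finite} does not need it. We also do not
know whether the lower bound on the influences in Theorem~\ref{thm:network} can be
removed for all threshold networks.

\appendix

\section{The algorithm and its finite sample analysis}\label{app:finite}

\subsection{Notation}

We keep the notation from the proof of Theorem~\ref{thm:structure}, including the
dummy scores. For a vector, matrix, polynomial or quadratic operator, $\|\cdot\|$ is
the Euclidean norm of its coefficients. For operators these are the coefficients in
\eqref{eq:L}.

We write $s\lesssim s'$, or $s'\gtrsim s$, if $s\le N^{C}s'$ for an absolute constant
$C$. We write $O_*(s)$ for an object of norm $\lesssim s$. The algorithms use absolute
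constants $c_1,c_2,c_3$, which are fixed in that order, and the tolerance
\[
\tau:=N^{c_1}/\sqrt n .
\]
The constant $C_0$ is fixed last. We may therefore assume that $\tau$ is smaller than
any fixed power of $1/N$ that the argument requires. We refer to this by saying that
$\tau$ is small.

\subsection{Algorithm}

\alg\ has five steps.
\begin{enumerate}
\item Apply the affine map that gives the first $n$ points empirical mean zero and
empirical covariance $I$. Work in these coordinates, and undo the map at the end.

\item Let $\hat\Lambda$ denote the average over the other $n$ points. Form the ellipsoid
\[
\Ell:=\Bigl\{L:\ \|L\|^2+\tau^{-2}\sum_{\phi}(\hat\Lambda L\phi)^2\le1\Bigr\},
\]
where $\phi$ ranges over the monomials of degree at most $11$.

\item Find a feasible point $(S_0,U_0)$ whose value is within $\tau$ of the optimum of
\[
\text{maximize }\tr S\quad\text{subject to}\quad S^2\preceq U\preceq N^{c_2}I,\quad
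\max_{L\in\Ell}|\Phi_L(S,U)|\le N^{c_2}\tau .
\]

\item Let $\tilde R_L(S):=R_L(S)-(S-S_0)Q(S-S_0)$, which is affine in $S$. Let
$\hat\Sigma$ minimize $\sum_{i,j}\max_{L\in\Ell}\tilde R_L(S)_{ij}^2$ over symmetric $S$.

\item Let $\hat\mu$ minimize $\sum_i\max_{L\in\Ell}r_L(m,\hat\Sigma)_i^2$ over $m$.
\end{enumerate}

In coordinates, $\Ell=\{L:L^\T\Xi L\le1\}$ for an explicit matrix $\Xi\succeq I$, and
\begin{equation}\label{eq:dual}
\max_{L\in\Ell}(g^\T L)^2=g^\T\Xi^{-1}g .
\end{equation}
So step 3 is a semidefinite program of polynomial size, and steps 4 and 5 are linear
least squares problems. Step 4 is a Newton correction, which improves the error from
order $n^{-1/4}$ to order $n^{-1/2}$.

\subsection{Accuracy of the empirical quantities}

\begin{lemma}[Normalization]\label{lem:normalize}
With probability at least $1-\delta/2$, the following hold in the coordinates of step 1.
\begin{enumerate}
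\item Each of $\mu,\Sigma^{\pm1},\Delta^{\pm1},G^{\pm1},\bar z,\nu,K$ is $O_*(1)$.
\item The coefficients in \eqref{eq:normal} are $O_*(\|L\|)$.
\item $\|Z_j\phi\|+\|D_j\phi\|\lesssim\|\phi\|$ for all $\phi$ of degree at most $13$.
\end{enumerate}
\end{lemma}

\begin{proof}
The retained law of $\Sigma^{-1/2}(x-\mu)$ has density at most $1/\alpha$ times the
standard normal density. Its second moment matrix is thus at most $I/\alpha$. Each of
its one-dimensional marginals has density at most $1/(\alpha\sqrt{2\pi})$, and hence
variance at least $2\pi\alpha^2/12\ge\alpha^2/2$.

Apply Lemma~\ref{lem:conc} to the monomials of degree at most two in this vector. With
the stated probability, its empirical mean has norm at most $2/\sqrt\alpha$, and its
empirical covariance has eigenvalues in $[\alpha^2/4,2/\alpha]$. After step 1, the
eigenvalues of $\Sigma$ then lie in $[\alpha/2,4/\alpha^2]$, and
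$\|\mu\|^2\le16/\alpha^3$.

The normalization of the scores gives $\|\bar z\|^2\le d$ and
$\kappa^{-2}I\preceq W\Sigma W^\T\preceq G\preceq dI$. Since
$\Delta=(W\Sigma^{1/2})\Sigma^{1/2}$, the first claim follows. The substitutions
between $(x,\nabla)$ and $(Z,D)$ therefore have coefficients $O_*(1)$ in both
directions, which gives the other two claims.
\end{proof}

\begin{lemma}[The ellipsoid]\label{lem:ellipsoid}
Condition on the event of Lemma~\ref{lem:normalize}. If $c_1$ is large enough, then
with probability at least $1-\delta/2$ the following hold.
\begin{enumerate}
\item If $L\in\Ell$, then $\|L\|\le1$, and $|\Lambda L\psi|\le2\tau\|\psi\|$ for all
$\psi$ of degree at most $11$.
\item If $L\ne0$ is a moment identity, then $L/(2\|L\|)\in\Ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $(d+1)^{13}$ monomials $\phi$ of degree at most $13$, and each has
$\E\phi(x)^2\lesssim1$. By Lemma~\ref{lem:conc} and a union bound, all of them satisfy
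$|\hat\Lambda\phi-\Lambda\phi|\lesssim n^{-1/2}$ with the stated probability. For
$\psi$ of degree at most $11$ we have $\|L\psi\|\lesssim\|L\|\|\psi\|$. So for large $c_1$,
\[
|\hat\Lambda L\psi-\Lambda L\psi|\le\tau\|L\|\|\psi\|
\]
for all $L$ and all such $\psi$. The sum in the definition of $\Ell$ equals
$\max_{\|\psi\|\le1}(\hat\Lambda L\psi)^2$, and both claims follow.
\end{proof}

From now on we assume both events. We will often use the second claim as follows: a
linear function of $L$ that is $O_*(s)$ throughout $\Ell$ is also $O_*(s)$ at any
moment identity of norm $\lesssim1$, such as $H$.

\subsection{Structure of the approximate identities}

\begin{lemma}\label{lem:approx}
Every $L\in\Ell$ has $A=O_*(\tau)$ and $a=O_*(\tau)$ in \eqref{eq:normal}.
Consequently $R_L(\Sigma)=O_*(\tau)$ and $r_L(\mu,\Sigma)=O_*(\tau)$.
\end{lemma}

\begin{proof}
Let $r\in\{1,2\}$. Lemma~\ref{lem:normalize} gives $\|\psi_r\|\lesssim\|u_r\|$. By
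Lemma~\ref{lem:weighted}, \eqref{eq:key} and Lemma~\ref{lem:ellipsoid},
\[
\|u_r\|^2\lesssim\alpha^{-1}\E[f(z)u_r(z)^2]=\Lambda L\psi_r\le2\tau\|\psi_r\|
\lesssim\tau\|u_r\| .
\]
So $\|u_r\|\lesssim\tau$. The second statement follows from \eqref{eq:restrict}.
\end{proof}

\subsection{Error of the estimates}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Step 3.}
Lemma~\ref{lem:approx} gives $\Phi_L(\Sigma,\Sigma^2)=O_*(\tau)$ on $\Ell$. Consider
the ball of radius $\tau/(2\|\Sigma\|+3)$ around $(\Sigma,\Sigma^2+\tau I)$. Its
points satisfy $U\succeq S^2$, $U=O_*(1)$ and $\max_{L\in\Ell}|\Phi_L(S,U)|\lesssim\tau$.
Choose $c_2$ so that this ball is feasible. The feasible set also lies in a ball of
radius $\lesssim1$. So the ellipsoid method finds $(S_0,U_0)$ in polynomial time
\citep{GLS88}. Outside our events, it is stopped after the same number of iterations.

Put $X_0:=S_0-\Sigma$. Then $\tr X_0\ge-\tau$, and feasibility gives
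$\Phi_H(S_0,U_0)=O_*(\tau)$. By \eqref{eq:PhiH}, $\tr(X_0KX_0)\lesssim\tau$. Since
$K\succeq\Sigma^{-1}$,
\[
\|X_0\|^2\lesssim\tau .
\]

\emph{Step 4.}
On $\Ell$ we have $\tilde R_L(\Sigma)=R_L(\Sigma)-X_0QX_0=O_*(\tau)$. By minimality,
$\tilde R_L(\hat\Sigma)=O_*(\tau)$ on $\Ell$, and hence also at $L=H$. Put
$X:=\hat\Sigma-\Sigma$. By \eqref{eq:RH},
\[
\tilde R_H(\hat\Sigma)=X+XKX-(X-X_0)K(X-X_0)=X+XKX_0+X_0KX-X_0KX_0 .
\]
As $\tau$ is small, $\|KX_0\|\le1/4$. So
$\|X\|/2\le\|\tilde R_H(\hat\Sigma)\|+\|X_0KX_0\|\lesssim\tau$.

\emph{Step 5.}
This bound and Lemma~\ref{lem:approx} give $r_L(\mu,\hat\Sigma)=O_*(\tau)$ on $\Ell$.
By minimality, $r_L(\hat\mu,\hat\Sigma)=O_*(\tau)$ on $\Ell$, and hence also at $L=H$.
By \eqref{eq:RH}, $(I+2XK)(\hat\mu-\mu)+X\nu=O_*(\tau)$. As $\|2XK\|\le1/2$, we
conclude that
\begin{equation}\label{eq:final}
\hat\mu=\mu+O_*(\tau),\qquad\hat\Sigma=\Sigma+O_*(\tau).
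\end{equation}

Since $\Sigma^{-1}=O_*(1)$ and $\tau$ is small, $\hat\Sigma$ is positive definite, and
the relative entropy between the two Gaussians is $\lesssim\tau^2$. Their total
variation distance is thus $\lesssim\tau$, which is at most $\eps$ when $C_0$ is large.
Undoing step 1 does not change this distance.
\end{proof}

\section{Recovery of the scores}\label{app:scores}

This appendix proves Theorem~\ref{thm:scores}. Run \alg\ with the value of $N$ in that
theorem and with $n$ a sufficiently large fixed power of $N$. We assume the events of
Appendix~\ref{app:finite} with $\delta/2$ in place of $\delta$. Note that now
$\gamma,\eps,\delta\gtrsim1$. Let $\Delta_j^\T$ be row $j$ of $\Delta$, so that
\[
y_j(t)=\bar z_j+\Delta_j^\T t,\qquad h_j(x)=y_j\bigl(\Sigma^{-1}(x-\mu)\bigr).
\]

\subsection{One identity for each score}

Integrate the first formula of \eqref{eq:T} over each of the half-lines $z_j>0$ and
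$z_j<0$, on which $f$ is constant when the other scores are fixed. This gives
\begin{equation}\label{eq:facet}
\Lambda D_j\phi=\alpha^{-1}\rho_j(0)\,
\E\bigl[\partial_jF(\sign z)\,(T\phi)(z)\bigm|z_j=0\bigr].
\end{equation}
Since $TZ_j\phi$ vanishes at $z_j=0$, the operator $H_j:=D_jZ_j$ satisfies
$\Lambda H_j=0$ on all polynomials. For a dummy score, $\Lambda D_j=0$ as well.

Let $Y$ be a product of operators $Z_l$ and $D_l$. Its \emph{$j$-weight} $r$ is the
number of factors $Z_j$ minus the number of factors $D_j$. By \eqref{eq:comm},
$YH_j=(H_j+r)Y$, so $\Lambda Y\pi(H_j)=\pi(r)\Lambda Y$ for every polynomial $\pi$.
Collecting the terms of $j$-weight $-1$ and $-2$ in \eqref{eq:normal} gives
\begin{align}
\Lambda L\,\pi_{-1}(H_j)&=\Lambda D_j\Bigl(\sum_{l\ne j}M_{jl}Z_l+c_j
+2\sum_{l\ne j}\Theta_{jl}D_l\Bigr),\label{eq:w1}\\
\Lambda L\,\pi_{-2}(H_j)&=\Theta_{jj}\,\Lambda D_j^2 .\label{eq:w2}
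\end{align}

\begin{lemma}\label{lem:row}
If $I_j\ge\gamma$ and $L\in\Ell$, then $c_j$ and all $M_{jl}$ with $l\ne j$ are
$O_*(\tau)$.
\end{lemma}

\begin{proof}
Let $\ell(z):=2\sum_{l\ne j}M_{jl}z_l+c_j$ and
$\psi:=\pi_{-1}(H_j)(H+2)\,\ell(Z)1$. Then $\psi$ has degree at most $8+2+1=11$, and
$\|\psi\|\lesssim\|\ell\|$. By \eqref{eq:euler}, composing on the right with $H+2$
multiplies the functionals $\Lambda D_jZ_l$, $\Lambda D_j$ and $\Lambda D_jD_l$ by
$2$, $1$ and $0$, respectively. So \eqref{eq:w1} and \eqref{eq:facet} give
\[
|\Lambda L\psi|=|\Lambda D_j\,\ell(Z)^21|
=\alpha^{-1}\rho_j(0)\,\E\bigl[\,|\partial_jF(\sign z)|\,\ell(z)^2\bigm|z_j=0\bigr].
\]
The last equality uses that $F$ is unate.

We have $\gamma\le\rho_j(0)\le\kappa$, so the weight $|\partial_jF|\in[0,1]$ has
conditional mean at least $\gamma/\kappa$. Given $z_j=0$, the other scores are
Gaussian, with mean $O_*(1)$ and covariance between $\kappa^{-2}I$ and $dI$. By
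Lemma~\ref{lem:weighted}, $|\Lambda L\psi|\gtrsim\|\ell\|^2$. By
Lemma~\ref{lem:ellipsoid}, $|\Lambda L\psi|\lesssim\tau\|\ell\|$. Hence
$\|\ell\|\lesssim\tau$.
\end{proof}

\subsection{A matrix that degenerates on the hyperplanes}

Associate with $L$ the affine vector field
\[
V_L(t):=(\nabla_x\sigma_L)(\mu+\Sigma t,t)=B^\T t+2Q(\mu+\Sigma t)+q .
\]
Differentiate the symbol of \eqref{eq:normal} in $x$, at a point where the symbol of
$D$ vanishes. This gives
\begin{equation}\label{eq:field}
\Delta V_L(t)=(M+2GA)\,y(t)+Ga+c .
\end{equation}
Let $\hat V_L$ be defined like $V_L$, using $\hat\mu$ and $\hat\Sigma$. By
\eqref{eq:dual}, we can compute the positive semidefinite matrix $\Omega(t)$ defined by
\[
u^\T\Omega(t)u=\max_{L\in\Ell}\bigl(u^\T\hat V_L(t)\bigr)^2 .
\]

\begin{lemma}\label{lem:omega}
Let $t=O_*(1)$.
\begin{enumerate}
\item If $I_j\ge\gamma$, then $(\Delta_j^\T\Omega(t)\Delta_j)^{1/2}\lesssim|y_j(t)|+\tau$.
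\item If $u=\sum_l\theta_l\Delta_l$ is a unit vector with $u^\T\Omega(t)u\le\tau$, then
$|\theta_l\,y_l(t)|\lesssim\sqrt\tau$ for all $l$, and $|\theta_l|\lesssim\sqrt\tau$
for all dummy $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:final}, $\hat V_L(t)=V_L(t)+O_*(\tau)$ on $\Ell$. If $I_j\ge\gamma$, then
\eqref{eq:field} and Lemmas~\ref{lem:approx} and~\ref{lem:row} give
$\Delta_j^\T V_L(t)=M_{jj}y_j(t)+O_*(\tau)$ on $\Ell$. As $M_{jj}=O_*(1)$, the first
claim follows.

In the second claim, $u^\T V_L(t)=O_*(\sqrt\tau)$ on $\Ell$. The same bound then holds
at the moment identities $H_l$, and at $D_l$ for dummy $l$. By \eqref{eq:field},
$u^\T V_{H_l}(t)=\theta_ly_l(t)$ and $u^\T V_{D_l}(t)=\theta_l$.
\end{proof}

We look for these degeneracies along a random line. Draw independent
$t_0,t_1\sim\Nor(0,I)$ and put $t(s):=t_0+st_1$. The line meets the hyperplane $y_j=0$
at $s_j:=-y_j(t_0)/\Delta_j^\T t_1$.

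\begin{lemma}[Random line]\label{lem:line}
With probability at least $1-\delta/2$, we have $t_0,t_1=O_*(1)$ and, for all $j$ and
all $i\neq j$,
\[
|\Delta_j^\T t_1|\gtrsim1,\qquad|s_j|\lesssim1,\qquad|s_i-s_j|\gtrsim1 .
\]
\end{lemma}

\begin{proof}
Markov's inequality bounds $\|t_0\|$ and $\|t_1\|$. A normal variable with standard
deviation $\varsigma$ lies in $[-e,e]$ with probability at most $e/\varsigma$. Since
$\|\Delta_j\|\gtrsim1$, this gives the bounds on $\Delta_j^\T t_1$ and then on $s_j$.
Given $t_1=O_*(1)$, the difference $s_i-s_j$ is normal with standard deviation
\[
\Bigl\|\frac{\Delta_i}{\Delta_i^\T t_1}-\frac{\Delta_j}{\Delta_j^\T t_1}\Bigr\|
\ge\frac{\sigma_d(\Delta)}{|\Delta_i^\T t_1|}\gtrsim1 .
\]
A union bound over the $O(d^2)$ events completes the proof, because $\delta\gtrsim1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scores}}

\begin{proof}[Proof of the first claim]
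Assume the event of Lemma~\ref{lem:line}, and fix $c_3$ so that
$|s_j|\le N^{c_3}-1$ for all $j$. The algorithm scans the multiples $s$ of $\tau$ in
$[-N^{c_3},N^{c_3}]$ in increasing order. It \emph{accepts} $s$ if the least
eigenvalue of $\Omega(t(s))$ is at most $\tau$. It \emph{keeps} an accepted point
unless a point within $\tau^{1/4}$ of it has already been kept. For each kept point it
takes a unit eigenvector $u$ for the least eigenvalue and outputs
\[
\hat h(x):=u^\T\bigl(\hat\Sigma^{-1}(x-\hat\mu)-t(s)\bigr).
\]
This takes time $N^{O(1)}$.

Consider an accepted $s$, and let $s_j$ be the nearest crossing. For $l\ne j$ we have
\[
|y_l(t(s))|=|\Delta_l^\T t_1|\,|s-s_l|\gtrsim1 .
\]
Write $u=\sum_l\theta_l\Delta_l$, so that $1\lesssim\|\theta\|\lesssim1$. By
Lemma~\ref{lem:omega}, $\theta_l=O_*(\sqrt\tau)$ for all $l\ne j$. As $\tau$ is small,
$\lambda_j:=\theta_j$ satisfies $1\lesssim|\lambda_j|\lesssim1$. The same lemma now
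shows that $j$ is not a dummy index and that $y_j(t(s))=O_*(\sqrt\tau)$. Hence
$|s-s_j|\lesssim\sqrt\tau$. Using \eqref{eq:final},
\begin{equation}\label{eq:hhat}
u=\lambda_j\Delta_j+O_*(\sqrt\tau),\qquad\hat h=\lambda_jh_j+O_*(\sqrt\tau).
\end{equation}
This gives the required accuracy, because $\eps\gtrsim1$ and $\tau$ is small.

Accepted points near the same crossing are within $\tau^{1/4}$ of each other. Accepted
points near different crossings are farther apart than that. So exactly one point is
kept for each crossing that has an accepted point.

Finally, let $I_j\ge\gamma$, and take a grid point $s$ within $\tau$ of $s_j$. By the
first claim of Lemma~\ref{lem:omega}, the least eigenvalue of $\Omega(t(s))$ is
$\lesssim\tau^2$. So $s$ is accepted, and $j\in J$.
\end{proof}

\begin{proof}[Proof of the second claim]
Now $J=[k]$. Let $u_j$ be the vector in \eqref{eq:hhat} for score $j$. We must find the
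signs and sizes of the $\lambda_j$, and the entries of $G$. Below, $i,j\in[k]$.

\emph{Signs.}
By \eqref{eq:facet}, $\Lambda D_j1=I_j/\alpha$, and $\Lambda D_l1=0$ for dummy $l$.
Since $x-\mu=\Delta^\T D1$,
\[
\Lambda x-\mu=\sum_{j\in[k]}(I_j/\alpha)\,\Delta_j .
\]
The matrix with columns $u_1,\dots,u_k$ has least singular value $\gtrsim1$. So the
least squares coefficients of $\hat\Lambda x-\hat\mu$ on these columns are
$I_j/(\alpha\lambda_j)+O_*(\sqrt\tau)$, and they reveal the signs of the $\lambda_j$.
Negating $u_j$ and $\hat h_j$ where needed, we may assume that $\lambda_j>0$.

\emph{The coefficients $\Theta_{ij}$ are small.}
Let $L\in\Ell$. Apply \eqref{eq:w2} to $Z_j1$. For $i\ne j$, apply \eqref{eq:w1} to
$H_i1$ and use the $i$-weights of its terms. This gives
\begin{align*}
\Lambda L\,\pi_{-2}(H_j)Z_j1&=\Theta_{jj}\,\Lambda D_jH_j1=-\Theta_{jj}I_j/\alpha,\\
\Lambda L\,\pi_{-1}(H_j)H_i1&=M_{ji}\,\Lambda D_jZ_i1-2\Theta_{ji}\,\Lambda D_jD_i1 .
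\end{align*}
By \eqref{eq:T},
$\Lambda D_jD_i1=\alpha^{-1}\int f\,\partial_{z_i}\partial_{z_j}\rho=I_{ij}/\alpha$.
Both test polynomials have degree at most $10$ and norm $\lesssim1$, and
$\Lambda D_jZ_i1=O_*(1)$. Lemmas~\ref{lem:ellipsoid} and~\ref{lem:row} therefore give
$\Theta_{ij}=O_*(\tau)$ for all $i,j\in[k]$.

\emph{Covariances and scales.}
Comparing the terms quadratic in $x$ in the symbols of \eqref{eq:L} and
\eqref{eq:normal} gives
\[
\Delta Q\Delta^\T=GAG+\tfrac12(MG+GM^\T)+\Theta .
\]
So on $\Ell$,
\[
2u_i^\T Qu_j=\lambda_i\lambda_jG_{ij}\,(M_{ii}+M_{jj})+O_*(\sqrt\tau).
\]
The linear part of \eqref{eq:field} gives
$\Delta_j^\T(B^\T+2Q\Sigma)=M_{jj}\Delta_j^\T+O_*(\tau)$. Hence the computable quantity
$\beta_j(L):=u_j^\T(B^\T+2Q\hat\Sigma)u_j$ equals $M_{jj}+O_*(\sqrt\tau)$ on $\Ell$.
Using \eqref{eq:dual}, compute a real number $\hat g_{ij}$ that minimizes
\[
g\ \mapsto\ \max_{L\in\Ell}\bigl|2u_i^\T Qu_j-g\,(\beta_i(L)+\beta_j(L))\bigr| .
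\]
This function is $O_*(\sqrt\tau)$ at $g=\lambda_i\lambda_jG_{ij}$, and thus also at
$g=\hat g_{ij}$. Subtract the two residuals and evaluate at $L=H$. Since
$V_H(t)=\nu+t$, we have $\beta_j(H)=1+O_*(\tau)$, and so
\[
\hat g_{ij}=\lambda_i\lambda_jG_{ij}+O_*(\sqrt\tau).
\]
The normalization $G_{jj}+\bar z_j^2=1$ shows that
$\hat\lambda_j:=(\hat g_{jj}+\hat h_j(\hat\mu)^2)^{1/2}$ equals
$\lambda_j+O_*(\sqrt\tau)$. Output the functions $\hat h_j/\hat\lambda_j$ and
\[
\hat\Gamma_{ij}:=\frac{\hat g_{ij}-u_i^\T\hat\Sigma^{-1}u_j}{\hat\lambda_i\hat\lambda_j}.
\]
As $\Gamma=G-\Delta\Sigma^{-1}\Delta^\T$, all errors are $O_*(\sqrt\tau)$, which
suffices because $\tau$ is small.
\end{proof}

\section{Connection to threshold networks}\label{app:network}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Estimate the probability $\alpha$ of a positive label to within $\eps/4$. If the
estimate is at most $3\eps/4$, output the constant $0$. Otherwise $\alpha\ge\eps/2$,
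and positive examples can be collected at polynomial cost. They are retained points for
the unate rule $F(\sign z)$, with $\Gamma=0$.

Apply the first claim of Theorem~\ref{thm:scores} with an accuracy $\eps'$ chosen below.
It returns one function $\hat h_j$ for each $j\in[k]$. The density of $h_j(x)$ is at
most $\kappa/2$. By Markov's inequality,
\[
\Pr\bigl[\sign(\hat h_j(x)/\lambda_j)\ne\sign h_j(x)\bigr]
\le\Pr\bigl[|h_j(x)|\le\sqrt{\eps'}\bigr]+\eps'\le2\kappa\sqrt{\eps'} .
\]

Linear threshold functions of $k$ bits have VC dimension at most $k+1$. Draw
$n'=O\bigl((k\log(2/\eps)+\log(2/\delta))/\eps\bigr)$ fresh labeled examples. With
probability at least $1-\delta/4$, every threshold function of the true bits
$\sign h_j(x)$ that fits them has error at most $\eps/2$ \citep{BEHW89}. Using $d$ as
an upper bound on $k$, choose an inverse polynomial $\eps'$ such that
$2n'k\kappa\sqrt{\eps'}\le\min(\eps,\delta)/4$.

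With probability at least $1-\delta/4$, the bits $\sign\hat h_j(x)$ then agree with the
true bits on all fresh examples, up to a fixed permutation and fixed sign changes. These
operations preserve the class of threshold functions. So linear programming finds a
threshold function of the estimated bits that fits the examples. The resulting network
has error at most $\eps/2+2k\kappa\sqrt{\eps'}\le\eps$. The earlier steps can be run
with total failure probability $\delta/2$. The statement on committee machines is
Lemma~\ref{lem:committee}.
\end{proof}

\begin{lemma}[Influences in a committee]\label{lem:committee}
If $F$ is the majority of an odd number $k$ of bits and $\E z=0$, then
$I_j\ge1/(1100k^3\kappa)$ for all $j\in[k]$.
\end{lemma}

\begin{proof}
Here $\rho_j(0)=1/\sqrt{2\pi}$, and $|\partial_jF|=1$ exactly when the other votes are
tied. The case $k=1$ is immediate, so let $k\ge3$. Let $\zeta,\zeta'$ be independent
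draws of the other $k-1$ scores given $z_j=0$. They are centered Gaussian vectors, with
variances at most $1$ and covariance at least $\kappa^{-2}I$. For every angle $\omega$,
the vector $\zeta(\omega):=\zeta\cos\omega+\zeta'\sin\omega$ has the same law as
$\zeta$. Each of its coordinates changes sign at two antipodal angles.

Put $e:=1/(32k^3\kappa)$. Fix $i\ne l$, and let $\omega_i$ be the zero of
$\zeta_i(\cdot)$ in $[0,\pi)$. If a zero of $\zeta_l(\cdot)$ lies within $e$ of
$\omega_i$, then $|\zeta_l(\omega_i)|\le e\,\|(\zeta_l,\zeta_l')\|$. This norm exceeds
$4k$ with probability at most $1/(8k^2)$. Given $(\zeta_i,\zeta_i')$, the variable
$\zeta_l(\omega_i)$ is normal with variance at least $\kappa^{-2}$, so
\[
\Pr\bigl[|\zeta_l(\omega_i)|\le4ke\bigr]\le4ke\kappa=1/(8k^2).
\]
By a union bound, all zeros are at least $e$ apart with probability at least $1/2$.

On that event, consider the vote total $\sum_i\sign\zeta_i(\omega)$. Between zeros it
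is even, it changes by $\pm2$ across each zero, and it is negated by
$\omega\mapsto\omega+\pi$. So it vanishes on an arc between two consecutive zeros.
Averaging over $\omega$ shows that a tie has probability at least $e/(4\pi)$. Thus
$I_j\ge e/(4\pi\sqrt{2\pi})\ge1/(1100k^3\kappa)$.
\end{proof}

\section{Probability inequalities}

We use two known facts about a polynomial $u$ of a Gaussian vector. Write
$\|u\|_{L^r}:=(\E|u|^r)^{1/r}$. If $u$ has degree at most $m$, hypercontractivity gives
$\|u\|_{L^r}\le(r-1)^{m/2}\|u\|_{L^2}$ for $r\ge2$ \citep[Chapter~5]{Janson97}. If
$u\neq0$ has degree at most two, then $\Pr[|u|\le s\|u\|_{L^2}]\le C_1\sqrt s$ for all
$s>0$, with an absolute constant $C_1$ \citep{CW01}.

\begin{lemma}[Empirical moments after selection]\label{lem:conc}
Let $u$ have degree at most $13$, let $r\ge2$, and let $\hat\Lambda$ be the average over
$n$ retained points. With probability at least $1-\exp(-r)$,
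\[
|\hat\Lambda u-\Lambda u|\le6r^7\sqrt{\frac{\E u(x)^2}{\alpha n}} .
\]
\end{lemma}

\begin{proof}
The retained law has density at most $1/\alpha$ with respect to $\Nor(\mu,\Sigma)$. By
hypercontractivity, the $L^r$ norm of $u$ under the retained law is at most
$\alpha^{-1/2}r^{13/2}(\E u(x)^2)^{1/2}$. By symmetrization and the Khintchine and
Minkowski inequalities, the $L^r$ norm of $\hat\Lambda u-\Lambda u$ is at most
$2\sqrt{r/n}$ times this quantity. Now apply Markov's inequality to the $r$-th power.
\end{proof}

\begin{lemma}[Weighted second moments]\label{lem:weighted}
Let $\zeta\sim\Nor(m,S)$ have dimension at most $d$, with $m,S,S^{-1}=O_*(1)$. Let $g$
take values in $[0,1]$, with $\beta:=\E g(\zeta)\gtrsim1$. Then every polynomial $u$ of
degree at most two satisfies $\E[g(\zeta)u(\zeta)^2]\gtrsim\|u\|^2$.
\end{lemma}

\begin{proof}
Take $s=(\beta/2C_1)^2$ in the Carbery--Wright inequality. The event
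$|u|>s\|u\|_{L^2}$ then carries $g$-weight at least $\beta/2$. So
$\E[gu^2]\ge(\beta/2)s^2\,\E u^2\gtrsim\E u^2$.

Write $u(\zeta)=\zeta^\T A\zeta+a^\T\zeta+a_0$ with $A$ symmetric. Then
\[
\E u^2=2\|S^{1/2}AS^{1/2}\|^2+\|S^{1/2}(a+2Am)\|^2
+\bigl(\tr(AS)+m^\T Am+a^\T m+a_0\bigr)^2 .
\]
The three terms show in turn that $A$, $a$ and $a_0$ are $O_*\bigl((\E u^2)^{1/2}\bigr)$.
\end{proof}

\end{document}
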